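# ASYMPTOTICALLY SUFFICIENT SURROGATES IN MEASUREMENT ERROR REGRESSIONS WITH MANY PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which summaries of error-prone measurements retain their information on a response that depends on $K$ linear combinations of $p$ true predictors, when $K$ is fixed and $p$ diverges. The measurement model is linear and well conditioned, with $O(p)$ measurements. Its errors are generated by i.i.d. variables with a positive density, finite variance, and finite entropy. The predictors may be dependent, provided their second moment per coordinate is bounded above and their entropy per coordinate is bounded below. For most index spaces, the conditional law of the indices given all the measurements is then asymptotically normal in total variation. Hence $K$ calibrated indices and one conditional variance are asymptotically sufficient, simultaneously for all link functions. If the predictors also have bounded fourth moments and a well-conditioned covariance matrix, the indices of the least squares surrogate are asymptotically sufficient for most index spaces if and only if that surrogate is within $o(p)$ of the conditional mean in mean square. Finally, when the entropy bound is imposed conditionally on the measurements, the normal approximation holds without a bound on the second moments if and only if the error characteristic function has no simple real zero.

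*Key words and phrases:* Central subspace, diverging dimension, invariance law, measurement error, regression calibration, Tauberian theorem.

## 1. Introduction

A response that depends on a few linear combinations of the predictors can depend on noisy measurements of those predictors in a far more complicated way. As in Carroll and Li (1992), consider

$$Y\perp\!\!\!\perp X\mid B^\tau X,\qquad W=\Gamma X+\delta. \tag{1.1}$$

The predictor $X\in\mathbb R^p$ is unobserved, $B$ is a $p\times K$ matrix, $\tau$ denotes transposition, and $W\in\mathbb R^r$, $r\ge p$, is observed. The error $\delta$ is independent of $(X,Y)$, and $X$ and $\delta$ are centered. The usual substitute for $X$ is the least squares surrogate

$$U\overset{\rm def}{=}LW,\qquad L\overset{\rm def}{=}\operatorname{cov}(X,W)\Sigma_W^{-1}, \tag{1.2}$$

where $\Sigma_V$ is the covariance matrix of a vector $V$. For normal $X$ and $\delta$, Li and Yin (2007) proved the invariance law

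$$Y\perp\!\!\!\perp X\mid B^\tau X\quad\Longleftrightarrow\quad Y\perp\!\!\!\perp U\mid B^\tau U. \tag{1.3}$$

Zhang, Zhu, and Zhu (2014) showed that, under the linearity condition, cumulative slicing applied to $(U,Y)$ estimates directions in the central subspace without normality and with diverging $p$. They recorded the status of (1.3) for non-normal variables as open. Nghiem et al. (2023) pointed out that measurement error need not preserve the central subspace in a normal inverse regression model.

The diverging-dimension setting raises a further question. Suppose that $B$ has been found. When $p$ is large, is $B^\tau U$ an adequate summary of $W$ for predicting $Y$? If it is not, what is?

Most projections of a high-dimensional vector are nearly normal under mild conditions (Sudakov (1978); Diaconis and Freedman (1984); Hall and Li (1993)), so one might expect the first answer to be yes. Li and Yin (2007, Sec. 6) obtained an approximate form of (1.3) in this way. Their Definition 6.1, however, compares $B^\tau U$ with one further random projection of $U$, in the sense of weak convergence. It does not control the information in the whole vector.

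Here we condition on all of $W$ and measure loss in total variation. Let

$$m\overset{\rm def}{=}E(X\mid W),\qquad v\overset{\rm def}{=}p^{-1}E(\|X-m\|^2\mid W). \tag{1.4}$$

We assume that the errors are generated by i.i.d. variables with a positive density, and that $X$ obeys a second moment bound and an entropy bound; see (C1) and (C2) below. For fixed $K$ and most $B$, we prove that $B^\tau X$ given $W$ is asymptotically $N(B^\tau m,vI_K)$. The $K+1$ statistics $(B^\tau m,v)$ therefore lose asymptotically nothing, whatever the link, and an example shows that $v$ can be indispensable. Under further conditions on the covariance and fourth moments of $X$, the statistic $B^\tau U$ is asymptotically sufficient for most $B$ exactly when $E\|m-U\|^2=o(p)$. Conditional means and variances also appear in expanded regression calibration (Carroll et al. (2006)), where they are justified by small errors. Our errors do not shrink.

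The main difficulty is to control the conditional law of $X$ given $W$ with almost no information on the law of $X$. Projection theorems require a nearly constant norm and nearly orthogonal independent copies; see Dümbgen and Del Conte-Zerial (2013) and Reeves (2017). For posterior distributions, the latter property is known as overlap concentration. Montanari (2008), Barbier (2021), and Barbier and Panchenko (2022) obtained such properties by adding side information and averaging over its strength. Chen and Issa (2025) treated normal noise at points where the limiting free energy is differentiable. Also for normal noise, Dytso et al. (2018) used a change of measure to bound the variation of the Bayes risk with the noise level. Our Proposition 1 gives the required concentration in the unperturbed model, for every positive error density with finite variance and every signal with bounded second moment per coordinate. Its proof combines a change of measure with a Tauberian argument.

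Section 2 gives the sufficiency results, and Section 3 illustrates them. Section 4 determines the error laws for which the moment bound on $X$ can be removed, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. Sufficient Surrogates and Their Asymptotic Properties

### 2.1. Rationale

Write $\mathcal L$ for a law, $d$ for total variation distance, and $h$ for differential entropy. The loss incurred in replacing $W$ by a statistic $R=R(W)$ is

$$\Delta(B;R)\overset{\rm def}{=}\sup_Y E\,d\{\mathcal L(Y\mid W),\mathcal L(Y\mid R)\}
=E\,d\{\mathcal L(B^\tau X\mid W),\mathcal L(B^\tau X\mid R)\}, \tag{2.1}$$

where the supremum is over all responses satisfying (1.1). To see the equality, note that both conditional laws of $Y$ arise from those of $B^\tau X$ through one Markov kernel. A kernel cannot increase $d$, and a one-to-one Borel function of $B^\tau X$ preserves it.

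Thus $\Delta(B;R)=0$ means that $Y\perp\!\!\!\perp W\mid R$ for every link. By convexity and the triangle inequality, any kernel $Q$ satisfies

$$\Delta(B;R)\le 2E\,d\{\mathcal L(B^\tau X\mid W),Q(R,\cdot)\}. \tag{2.2}$$

We consider a sequence of models with $p\to\infty$. The integer $K$, the density $f$, and the constant $c>1$ below do not depend on $p$.

**(C1)** $\delta=A\xi$, where $A$ is $r\times r$ and $\xi_1,\ldots,\xi_r$ are i.i.d. with mean zero, variance one, finite entropy, and a density $f$ that is positive almost everywhere. Also $p\le r\le cp$, and the singular values of $A$ and $\Gamma$ lie in $[1/c,c]$.

**(C2)** $E\|X\|^2\le cp$, and $X$ has a density with $h(X)\ge-cp$.

The entropy bound holds, for instance, if the density of $X$ is at most $e^{cp}$. Condition (C2) requires neither independence, nor the linearity condition, nor concentration of $\|X\|$. In particular, the projections of $X$ itself need not be nearly normal.

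Let $\widehat f(t)=Ee^{it\xi_1}$. A real $t$ is a *simple zero* if $\widehat f(t)=0$ and $\widehat f'(t)\ne0$. The next result says that, once the measurements are known, no single direction carries conditional variance comparable to the dimension.

**Proposition 1.** *Let $\xi_1,\ldots,\xi_r$ be i.i.d. with mean zero, variance one, and a fixed, almost everywhere positive density $f$. Let $T=Z+\xi$, with $Z$ independent of $\xi$. Then*

$$r^{-1}E\,\lambda_{\max}\{\operatorname{cov}(\xi\mid T)\}\longrightarrow0\qquad(r\to\infty)$$

(i) *uniformly over the laws of $Z$ with $E\|Z\|^2\le cr$;*

(ii) *uniformly over all laws of $Z$, if $\widehat f$ has no simple real zero.*

### 2.2. The calibrated surrogate

Only the column space of $B$ matters in (1.1), so we take $B^\tau B=I_K$. Let $E_B$ denote averaging over the uniform distribution on such matrices. Conditional laws are always computed with $B$ held fixed.

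**Theorem 1.** *Under* (C1) *and* (C2),

$$E_BE\,d\{\mathcal L(B^\tau X\mid W),\,N(B^\tau m,vI_K)\}\longrightarrow0. \tag{2.3}$$

*Consequently, $E_B\Delta\{B;(B^\tau m,v)\}\to0$.*

By Markov's inequality, the loss tends to zero outside a set of matrices $B$ of vanishing measure. This is what we mean by "most $B$". The exceptional set does not depend on the link. If $Y=\ell(B^\tau X,\varepsilon)$ with $\varepsilon$ independent of $(X,\delta)$, the regression of $Y$ on $W$ is, for most $B$, asymptotically that of

$$\ell(B^\tau m+\sqrt v\,N,\ \varepsilon),$$

where $N$ is an independent standard normal vector. The function $\ell$ need only be measurable, and it may change with $p$.

### 2.3. The least squares surrogate

To study $U$, we add a condition of the kind used by Zhang, Zhu, and Zhu (2014).

**(C3)** The eigenvalues of $\Sigma_X$ lie in $[1/c,c]$, and $\max_jEX_j^4\le c$.

Put $\bar v=p^{-1}E\|X-U\|^2$.

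**Theorem 2.** *Under* (C1)–(C3), *the following are equivalent.*

(a) $E_B\Delta(B;B^\tau U)\to0$.

(b) $E\|E(X\mid W)-U\|^2=o(p)$.

(c) $E_BE\,d\{\mathcal L(B^\tau X\mid W),N(B^\tau U,\bar vI_K)\}\to0$.

When $r=p$, the vectors $U$ and $W$ determine each other, and (a) is the asymptotic form of the forward implication in (1.3). When $r>p$, it also requires that the passage from $W$ to $U$ lose nothing in the limit. Condition (b) concerns only a conditional mean, yet it forces both asymptotic normality and an asymptotically constant variance.

For a fixed link, we also obtain the reverse implication in (1.3).

**Corollary 1.** *Assume* (C1)–(C3) *and* (b). *Fix a Markov kernel $\Pi$ from $\mathbb R^K$ to $\mathbb R$, and a $K\times K_0$ matrix $\eta$ with orthonormal columns. For each $B$, let $\mathcal L(Y\mid X)=\Pi(B^\tau X,\cdot)$. Then*

$$E_BE\,d\{\mathcal L(Y\mid W),\mathcal L(Y\mid\eta^\tau B^\tau U)\}\longrightarrow0$$

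*if and only if $\Pi(x,\cdot)$ agrees, for almost every $x$, with a function of $\eta^\tau x$.*

## 3. Illustrative Examples

Throughout this section $r=p$ and $\Gamma=I_p$.

**Example 1.** Let the $X_j$ be i.i.d. from a fixed law with finite entropy and fourth moment, and let $\delta=\sigma\xi$ satisfy (C1) for a fixed $\sigma$. Then

$$p^{-1}E\|m-U\|^2=E\{E(X_1\mid W_1)-U_1\}^2$$

does not depend on $p$. Hence (a) holds exactly when the regression of $X_1$ on $W_1$ is linear. This is the case if $X_1$ and $\delta_1$ have the same law, say $t(6)$, because then $E(X_1\mid W_1)=W_1/2$.

Suppose instead that the errors are normal. Linearity with slope $a\in(0,1)$ gives $E\{(X_1-aW_1)e^{itW_1}\}=0$. The characteristic function $\psi$ of $X_1$ then satisfies $(1-a)\psi'(t)=-a\sigma^2t\psi(t)$, so $X_1$ is normal.

It follows that, for $t(6)$ predictors with normal errors, the average loss $E_B\Delta(B;B^\tau U)$ stays bounded away from zero. These are the predictor and error laws in Example 3 of Zhang, Zhu, and Zhu (2014). Increasing $p$ does not restore the invariance law here, although most projections of $X$ and $U$ are nearly normal.

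**Example 2.** The statistic $v$ cannot in general be omitted. Let $X=\rho N$, where $N$ and $\delta$ are standard normal, $\rho^2$ is uniform on $\{1,3\}$, and all three are independent. Here $X$ is spherical, so the linearity condition holds exactly.

Put $a_\rho=\rho^2/(1+\rho^2)$. Then

$$m=E(a_\rho\mid W)W,\qquad v=E(a_\rho\mid W)+\operatorname{var}(a_\rho\mid W)\|W\|^2/p.$$

Since $\|W\|^2/p\to1+\rho^2$, we have $v\to a_\rho$ and $\|m\|^2/p\to\rho^2a_\rho$ in probability. The direction of $m$ is uniform and independent of $(\rho,\|m\|)$. Given $\rho$, therefore, $B^\tau m$ converges in total variation to $N(0,\rho^2a_\rho I_K)$. Writing $\phi_s$ for the $N(0,sI_K)$ density, Theorem 1 and the triangle inequality give

$$\liminf E_B\Delta(B;B^\tau m)\ge\tfrac12\,d\{N(0,\tfrac12I_K),N(0,\tfrac34I_K)\}\int\min(\phi_{1/2},\phi_{9/4})>0.$$

**Example 3.** Neither the density condition on $X$ nor the independence in (C1) can simply be deleted. If $X$ is uniform on $\{-1,1\}^p$, its conditional law is discrete, and the distance in (2.3) is one.

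Next let $X$ and $\delta$ be independent copies of the predictor in Example 2. With probability one half their scales differ, and $W$ does not reveal which is larger. On this event, $\mathcal L(B^\tau X\mid W)$ is asymptotically the equal mixture of $N(B^\tau W/4,3I_K/4)$ and $N(3B^\tau W/4,3I_K/4)$.

## 4. An Extension

The residual $X-m$ is a linear function of $\xi-E(\xi\mid W)$, so its size is controlled however dispersed $X$ may be. This suggests replacing (C2) by the following.

**(C2′)** $E\|X\|^2$ is finite for each $p$, and $X$ has conditional densities given $W$ with $h(X\mid W)\ge-cp$.

Under (C1), condition (C2) implies (C2′) with a larger constant. Whether the weaker condition is enough depends on the zeros of $\widehat f$.

**Theorem 3.** *Let $f$ be as in* (C1).

(i) *If $\widehat f$ has no simple real zero, both conclusions of Theorem 1 hold under* (C1) *and* (C2′).

(ii) *If $\widehat f$ has a simple real zero, there are models with $r=p$ and $\Gamma=A=I_p$, satisfying* (C2′) *for some $c$, such that*

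$$\liminf_{p\to\infty}E_BE\inf_{Q\ \mathrm{normal}}d\{\mathcal L(B^\tau X\mid W),Q\}>0.$$

*In particular,* (2.3) *fails.*

Normal, Laplace, logistic, and finite-variance Student errors fall under (i), since their characteristic functions do not vanish. A normal error plus an independent uniform error falls under (ii). Adding a second independent uniform error of the same width doubles every zero, and (i) applies again. The condition is thus strictly weaker than the nonvanishing condition customary in deconvolution.

## 5. Concluding Remarks

Under (C1)–(C3), the asymptotic sufficiency of $B^\tau U$ for most $B$ is decided by a comparison of two prediction risks, because

$$E\|m-U\|^2=E\|X-U\|^2-E\|X-m\|^2.$$

Any predictor of $X$ that improves on least squares by an amount of order $p$ rules it out. The response plays no part in this comparison, so validation data on $(X,W)$ bear on it directly.

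Our results are at the population level, concern fixed $K$, and give no convergence rate. The exceptional set of index spaces may contain particular spaces of interest, such as sparse ones. Estimating $m$ and $v$ in high dimensions will require further structure. We do not know whether Theorem 1 extends to all error densities that vanish on an interval.

## Appendix

Below, $C$ denotes constants that do not depend on $p$. For nonrandom $r\times r$ matrices $M$ of bounded operator norm,

$$E|\xi^\tau M\xi-\operatorname{tr}M|=o(r). \tag{A.1}$$

Indeed, the off-diagonal part has second moment at most $2\|M\|_F^2=O(r)$. The diagonal part $\sum_jM_{jj}(\xi_j^2-1)$ is $o(r)$ in $L^1$, by truncation.

**Proof of Proposition 1.** Let $S=S(Z)$ be complex valued with $|S|\le1$, and define

$$F(T)=E(S\mid T),\qquad \kappa_j=E[\xi_j\{S-F(T)\}\mid T].$$

As $T$ has an almost everywhere positive density, $F$ is determined Lebesgue almost everywhere. We take $|F|\le1$.

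*Step 1.* We show that $F$ is insensitive to shifting a typical coordinate. Let $e_j$ be the $j$th coordinate vector and $u\in\mathbb R$. Orthogonality of conditional expectation, followed by a change of variable in $\xi_j$, gives

$$\begin{aligned}E|F(T+ue_j)-F(T)|^2&=E|S-F(T+ue_j)|^2-E|S-F(T)|^2\\&=E\Big[|S-F(T)|^2\Big\{\frac{f(\xi_j-u)}{f(\xi_j)}-1\Big\}\Big].\end{aligned}$$

The first factor in the last expectation is at most 4 and does not involve $j$. Hence

$$\frac1r\sum_jE|F(T+ue_j)-F(T)|^2\le4\omega_r(u),\qquad \omega_r(u)\overset{\rm def}{=}E\Big|\frac1r\sum_j\frac{f(\xi_j-u)}{f(\xi_j)}-1\Big|. \tag{A.2}$$

The ratios are i.i.d. with mean one. Thus $\omega_r(u)\le2$, and $\omega_r(u)\to0$ by the $L^1$ law of large numbers. This bound does not depend on $S$ or on the law of $Z$.

*Step 2.* We prove that, uniformly in $S$ and in the admissible laws of $Z$,

$$r^{-1}\sum_jE|\kappa_j|\longrightarrow0. \tag{A.3}$$

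Let $g(x)=xf(x)$. For a probability measure $\mu$ on $\mathbb R$ and a complex measure $\nu$ with $|\nu|\le\mu$, put $F_{\mu,\nu}=(\nu*f)/(\mu*f)$ and

$$\begin{aligned}J(\mu,\nu;k)&=\int|\nu*k-F_{\mu,\nu}\,(\mu*k)|\,dt,\qquad k\in L^1(\mathbb R),\\
D(\mu,\nu)&=\iint|F_{\mu,\nu}(t+u)-F_{\mu,\nu}(t)|^2(\mu*f)(t)\,\phi(u)\,dt\,du,\end{aligned}$$

where $\phi$ is the standard normal density. As a function of $k$, $J$ is a seminorm bounded by $2\|k\|_1$. In particular, $J(\mu,\nu;g)\le2$.

Let $T_{-j}$ be $T$ without its $j$th coordinate, and take

$$\mu_j=\mathcal L(Z_j\mid T_{-j}),\qquad \nu_j(\cdot)=E(S\,\mathbf 1\{Z_j\in\cdot\}\mid T_{-j}).$$

Since $\xi_j$ is independent of $(Z,T_{-j})$, the conditional density of $T_j$ is $\mu_j*f$. Moreover,

$$F(T)=F_{\mu_j,\nu_j}(T_j),\qquad E(|\kappa_j|\mid T_{-j})=J(\mu_j,\nu_j;g).$$

*Step 2.1.* Consider case (i). We claim that $J(\mu^n,\nu^n;g)\to0$ for any sequence with $D(\mu^n,\nu^n)\to0$ and $\sup_n\int z^2d\mu^n<\infty$.

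By tightness, every subsequence has a further subsequence along which $\mu^n\to\mu$ and $\nu^n\to\nu$ weakly. For each $k\in L^1$, we then have $\mu^n*k\to\mu*k$ and $\nu^n*k\to\nu*k$ in $L^1$. For continuous compactly supported $k$, this follows from bounded pointwise convergence and tightness, and such functions are dense in $L^1$.

Because $\mu*f>0$, we can assume that $\mu^n*f\to\mu*f$ and $F_{\mu^n,\nu^n}\to F_{\mu,\nu}$ almost everywhere. Fatou's lemma gives $D(\mu,\nu)=0$. Thus $F_{\mu,\nu}$ equals a constant $a$ almost everywhere, and $(\nu-a\mu)*f=0$.

The Fourier transform of $\nu-a\mu$ is nonzero on an open set, possibly empty. On this set $\widehat f$ vanishes, and hence so does $\widehat g=-i\widehat f'$. Therefore $(\nu-a\mu)*g=0$, and $J(\mu^n,\nu^n;g)\to J(\mu,\nu;g)=0$. This proves the claim.

For all $\epsilon,M>0$, the claim provides $\beta>0$ such that every pair $(\mu,\nu)$ satisfies

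$$J(\mu,\nu;g)\le\epsilon+\frac{2D(\mu,\nu)}\beta+\frac2M\int z^2d\mu.$$

Apply this to $(\mu_j,\nu_j)$ and average. By (A.2),

$$\frac1r\sum_jE|\kappa_j|\le\epsilon+\frac8\beta\int\omega_r(u)\phi(u)\,du+\frac{2c}M.$$

Letting $r\to\infty$, and then $\epsilon\to0$ and $M\to\infty$, proves (A.3).

*Step 2.2.* Consider case (ii). We have

$$J\{\mu,\nu;f(\cdot-u)\}=\int|F_{\mu,\nu}(t+u)-F_{\mu,\nu}(t)|(\mu*f)(t)\,dt.$$

For finitely many coefficients $a_l$ and shifts $u_l$, the seminorm property and (A.2) therefore yield

$$\frac1r\sum_jE|\kappa_j|\le2\Big\|g-\sum_la_lf(\cdot-u_l)\Big\|_1+2\sum_l|a_l|\,\omega_r(u_l)^{1/2}.$$

It suffices to show that $g$ belongs to $\mathcal I$, the closed linear span in $L^1$ of the translates of $f$. This is an approximate form of the generalized Tweedie formulas of Raphan and Simoncelli (2011). We verify it by the Beurling–Pollard method (Pollard (1953)).

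Wiener's division lemma states that, if $k\in L^1$ and $\widehat k$ has compact support on which $\widehat f$ has no zero, then $k=f*k_1$ for some $k_1\in L^1$ (Katznelson (2004, Chap. VIII, Sec. 6)). Any such $k$ lies in $\mathcal I$.

Take $k$ with $\widehat k$ smooth and compactly supported, and put $\psi=\widehat g\,\widehat k$. This function is continuously differentiable because $E\xi_1^2<\infty$. By hypothesis, it vanishes at every real zero of $\widehat f$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$, and one on $[4,\infty)$. Define $\psi_\epsilon=\psi\,\chi(|\psi|^2/\epsilon^2)$. Then

$$|\psi-\psi_\epsilon|\le2\epsilon\,\mathbf 1\{\psi\ne0\},\qquad|(\psi-\psi_\epsilon)'|\le C|\psi'|\,\mathbf 1\{|\psi|\le2\epsilon\}.$$

Both bounds tend to zero in $L^2$, since $\psi'=0$ almost everywhere on $\{\psi=0\}$.

By the Cauchy–Schwarz inequality and Plancherel's theorem, the inverse transform of a compactly supported $C^1$ function $w$ has $L^1$ norm at most $C(\|w\|_2+\|w'\|_2)$. The inverse transforms of the $\psi_\epsilon$ are thus integrable and converge to $g*k$ in $L^1$. They lie in $\mathcal I$ by Wiener's lemma. Hence $g*k\in\mathcal I$. Letting $k$ run through an approximate identity gives $g\in\mathcal I$, and (A.3) follows.

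*Step 3.* We strengthen (A.3) to a mean square bound. We have $E|\kappa_j|^2\le1$ and

$$|\kappa_j|\le2M+2E(|\xi_j|\mathbf 1\{|\xi_j|>M\}\mid T).$$

Consequently,

$$E|\kappa_j|^2\le2ME|\kappa_j|+2\{E\xi_1^2\mathbf 1(|\xi_1|>M)\}^{1/2}.$$

With $\kappa=(\kappa_1,\ldots,\kappa_r)^\tau$, it follows that $r^{-1}E\|\kappa\|^2\to0$, with the same uniformity as in (A.3).

*Step 4.* Put $\zeta=\{\xi-E(\xi\mid T)\}/\sqrt r$, and let $\widetilde\zeta$ be a conditionally independent copy given $T$. For $S=\exp(-ib^\tau Z/\sqrt r)$,

$$r^{-1}\|\kappa\|^2=\|E(\zeta e^{ib^\tau\zeta}\mid T)\|^2.$$

Averaging the right side over $b\sim N(0,I_r)$ gives

$$E\big(\zeta^\tau\widetilde\zeta\,e^{-\|\zeta-\widetilde\zeta\|^2/2}\mid T\big)=\sum_{l\ge0}\frac1{l!}\big\|E\big(\zeta^{\otimes(l+1)}e^{-\|\zeta\|^2/2}\mid T\big)\big\|^2.$$

The expansion is justified because its absolute series, before integration, is bounded by $\|\zeta\|\|\widetilde\zeta\|$. The term $l=1$ is $\|\Psi\|_F^2$, where $\Psi=E(\zeta\zeta^\tau e^{-\|\zeta\|^2/2}\mid T)$. Step 3 is uniform in $b$, so $E\|\Psi\|_F^2\to0$. Finally,

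$$E\lambda_{\max}\{E(\zeta\zeta^\tau\mid T)\}\le e^{M/2}E\|\Psi\|_F+E\|\zeta\|^2\mathbf 1\{\|\zeta\|^2>M\}.$$

We have $\|\zeta\|^2\le2\|\xi\|^2/r+2E(\|\xi\|^2/r\mid T)$. These variables are uniformly integrable over all $r$ and all laws of $Z$. Let $r\to\infty$ and then $M\to\infty$. $\square$

The next lemma is a total variation version of the classical second moment argument for projections; compare Diaconis and Freedman (1984), Hall and Li (1993), and Reeves (2017).

**Lemma 1.** *Let $V\in\mathbb R^p$, let $R$ be a random element, and let $\widetilde V$ be a conditionally independent copy of $V$ given $R$. Suppose that $E\|V\|^2\le Cp$ and $h(V\mid R)\ge-Cp$. Suppose also that, for some $s=s(R)\ge0$,*

$$\|V\|^2/p-s\to0,\qquad V^\tau\widetilde V/p\to0\qquad\text{in probability}. \tag{A.4}$$

*Then $1/s=O_P(1)$ and $E_BE\,d\{\mathcal L(B^\tau V\mid R),N(0,sI_K)\}\to0$.*

**Proof.** *Step 1.* First omit $R$. Let $q$ be the density of $V$, and $\gamma$ the $N(0,I_p)$ density. In this step assume only (A.4), $s\le c_1$, and $\int q\log(q/\gamma)\le c_1p$. Passing to subsequences, we can take $s$ to converge, and we denote its limit by $s$ as well.

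The negative part of $q\log(q/\gamma)$ has integral at most one, and $\gamma\le1$. Hence

$$P\{q(V)>e^{Mp}\}\le(c_1+1)/M.$$

For $M\ge2(c_1+1)$, condition $V$ on $\{q(V)\le e^{Mp}\}$. This changes its law by at most $(c_1+1)/M$ and preserves (A.4). The new density is at most $2e^{Mp}$. Since $M$ is arbitrary, it suffices to treat this law.

A ball of radius $t\sqrt p$ has volume at most $(2\pi et^2)^{p/2}$, so

$$P(\|V-\widetilde V\|\le t\sqrt p)\le(C_Mt)^p. \tag{A.5}$$

As $\|V-\widetilde V\|^2/p\to2s$, taking $M=2(c_1+1)$ bounds $s$ below by a positive number depending only on $c_1$. For each $M$, (A.5) also shows that $(\|V-\widetilde V\|^2/p)^{-K/2}$ is uniformly integrable for $p>K$.

Let $G$ be $p\times K$ with i.i.d. $N(0,1/p)$ entries, and let $\psi_G$ be the characteristic function of $G^\tau V$ given $G$. Gaussian integration yields

$$\begin{aligned}&(2\pi)^{-K/2}E_G\int|\psi_G(t)-e^{-s\|t\|^2/2}|^2dt\\&\qquad=E(\|V-\widetilde V\|^2/p)^{-K/2}-2E(\|V\|^2/p+s)^{-K/2}+(2s)^{-K/2}\longrightarrow0.\end{aligned}$$

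By Plancherel's theorem, the density $q_G$ of $G^\tau V$ converges to $\phi_s$ in $L^2$, in probability. Splitting $\int(\phi_s-q_G)_+$ over a large ball and its complement gives convergence in total variation. The matrix $B=G(G^\tau G)^{-1/2}$ is uniformly distributed, and $G^\tau G\to I_K$ in probability. The conclusion therefore holds for $B$.

*Step 2.* Now let $q_R$ be the conditional density of $V$. The variable $\int q_R\log(q_R/\gamma)$ is nonnegative and has mean

$$-h(V\mid R)+\tfrac p2\log(2\pi)+\tfrac12E\|V\|^2=O(p).$$

Also $s=O_P(1)$. With probability arbitrarily close to one for large $c_1$ and $p$, the conditional law thus satisfies the two bounds of Step 1.

By (A.4), there are $\epsilon_p\to0$ such that, with probability tending to one,

$$E\big[\min\{1,\ |\|V\|^2/p-s|+|V^\tau\widetilde V|/p\}\mid R\big]\le\epsilon_p.$$

Step 1 applies to every sequence of laws satisfying these three bounds, and hence uniformly over them. Both assertions follow. $\square$

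**Proof of Theorem 1.** Put $T=A^{-1}W=Z+\xi$, where $Z=A^{-1}\Gamma X$. Then $E\|Z\|^2\le Cr$, and Proposition 1(i) gives $E\lambda=o(p)$ for $\lambda=\lambda_{\max}\{\operatorname{cov}(\xi\mid W)\}$.

Let $H=(\Gamma^\tau\Gamma)^{-1}\Gamma^\tau A$, which has bounded operator norm, and let $\bar\xi=E(\xi\mid W)$. Then

$$V\overset{\rm def}{=}X-m=-H(\xi-\bar\xi),\qquad E\|V\|^2\le Cp. \tag{A.6}$$

We verify the remaining conditions of Lemma 1, with $R=W$ and $s=v$.

*Step 1.* Since $E\{(V^\tau\widetilde V)^2\mid W\}=\|\operatorname{cov}(V\mid W)\|_F^2\le C\lambda pv$, the Cauchy–Schwarz inequality gives $E|V^\tau\widetilde V|=o(p)$. Next,

$$\|V\|^2=\|H\xi\|^2-2(\xi-\bar\xi)^\tau H^\tau H\bar\xi-\|H\bar\xi\|^2.$$

By (A.1), the first term is within $o(p)$ of a constant in $L^1$. The second has absolute mean at most $CE(\lambda^{1/2}\|\bar\xi\|)=o(p)$. Thus $\|V\|^2/p$ is within $o(1)$ in $L^1$ of a function of $W$, and hence of its conditional mean $v$. This proves (A.4).

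*Step 2.* The mutual information of $X$ and $W$ is $h(T)-rh(\xi_1)$. By the maximum entropy property of the normal law,

$$h(V\mid W)=h(X\mid W)\ge h(X)+rh(\xi_1)-\frac r2\log\Big(\frac{2\pi e\,E\|T\|^2}r\Big)\ge-Cp.$$

Lemma 1 now gives (2.3), together with $1/v=O_P(1)$. The assertion about $\Delta$ follows from (2.2). $\square$

**Proof of Theorem 2.** By (2.2), (c) implies (a). We shall use the fact that the $p$ singular values of $LA=\Sigma_X\Gamma^\tau\Sigma_W^{-1}A$ are bounded above and away from zero. We also use $E\{(m-U)^\tau U\}=0$, which follows from the definition of $L$.

*Step 1.* We show that (b) implies (c). From (A.6),

$$pv=-E\{(X-m)^\tau H\xi\mid W\}.$$

By (b), replacing $m$ with $U$ changes the right side by $o(p)$ in $L^1$. Now

$$(X-U)^\tau H\xi=X^\tau(I_p-L\Gamma)^\tau H\xi-\xi^\tau A^\tau L^\tau H\xi.$$

The first term has second moment $O(p)$, and (A.1) applies to the second. Hence $E|v-Ev|\to0$. Also $\bar v-Ev=p^{-1}E\|m-U\|^2\to0$. Since $1/v=O_P(1)$, the numbers $\bar v$ are bounded away from zero for large $p$.

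Finally, $E_BE\|B^\tau(m-U)\|^2=Kp^{-1}E\|m-U\|^2\to0$. The distance between $N(B^\tau m,vI_K)$ and $N(B^\tau U,\bar vI_K)$ thus tends to zero in probability, and (c) follows from Theorem 1.

*Step 2.* We construct a convenient sequence of matrices, using only (C1)–(C3). Let $\epsilon_p(B)\ge0$ be any functions with $E_B\epsilon_p(B)\to0$. We claim that every subsequence has a further subsequence, with nonrandom matrices $B=B_p$, along which $\epsilon_p(B)\to0$, $E\|B^\tau X\|^2$ is bounded, and the following hold.

1. The $2\times2$ matrix $p^{-1}(m,U)^\tau(m,U)$ converges in law to some $\Theta$. The pair $(B^\tau m,B^\tau U)$ converges in law to the mixture of $N(0,\Theta\otimes I_K)$ over $\Theta$.
2. $B^\tau U$ converges in total variation to a law with a positive density $q$.
3. For a continuous function $g$, $E(B^\tau X\mid B^\tau U)-g(B^\tau U)\to0$ in probability.

By tightness, we can assume that the matrix in item 1 converges in law, and that $\|LA\|_F^2/p\to s>0$.

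The centered vectors $m$ and $U$ have covariance matrices bounded by $\Sigma_X$. Their inner products with the members of an independent copy $(\widetilde m,\widetilde U)$ are therefore $O_P(\sqrt p)$. With $G$ as in Lemma 1, let $\psi_G(t_1,t_2)$ be the characteristic function of $(G^\tau m,G^\tau U)$ given $G$. Gaussian integration gives

$$E_G\psi_G\to\psi,\qquad E_G|\psi_G|^2\to\psi^2,\qquad \psi\overset{\rm def}{=}E\exp\Big(-\frac12\sum_{a,b=1}^2\Theta_{ab}t_a^\tau t_b\Big).$$

Thus the conditional law converges weakly, in probability, to the stated mixture. The same is true for $B=G(G^\tau G)^{-1/2}$.

Next we apply Lemma 1 to $LA\xi$, without conditioning. Condition (A.4) follows from (A.1) and the boundedness of its covariance matrix. For the entropy bound, write $LA=MO_1$, where $M$ is square with the same singular values as $LA$, and $O_1$ has orthonormal rows. Complete $O_1$ to an orthogonal matrix. Subadditivity of entropy gives

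$$h(O_1\xi)\ge rh(\xi_1)-\tfrac12(r-p)\log(2\pi e),$$

so $h(LA\xi)\ge-Cp$. The density $n_p$ of $B^\tau L\delta$ therefore converges to $\phi_s$ in $L^1$, in probability over $B$.

Also $E_BE\|B^\tau X\|^2\le Kc$. We can now choose nonrandom $B_p$ such that item 1 holds, $\epsilon_p(B_p)\to0$, $\|n_p-\phi_s\|_1\to0$, and $E\|B_p^\tau X\|^2\le2Kc$. Along a further subsequence,

$$(X_p^*,S_p^*)\overset{\rm def}{=}(B^\tau X,B^\tau L\Gamma X)$$

converges in law to some $(X^*,S^*)$.

Let $q_p$ be the density of $B^\tau U$, and let $g_p(u)=E(B^\tau X\mid B^\tau U=u)$. By independence of $X$ and $\delta$,

$$q_p(u)=En_p(u-S_p^*),\qquad q_p(u)g_p(u)=E\{X_p^*n_p(u-S_p^*)\}.$$

Use an almost surely convergent representation of $(X_p^*,S_p^*)$. The $X_p^*$ are uniformly integrable and translation is continuous in $L^1$. The two functions above therefore converge in $L^1$ to

$$q(u)=E\phi_s(u-S^*),\qquad q(u)g(u)=E\{X^*\phi_s(u-S^*)\}.$$

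Here $q$ is positive and $g$ is continuous. This gives item 2. It also shows that $g_p\to g$ in measure under $q$, which, with item 2, gives item 3.

*Step 3.* We show that (a) implies (b). Suppose that $E\|m-U\|^2/p$ is bounded away from zero along a subsequence. Apply Step 2 with $\epsilon_p(B)=\Delta(B;B^\tau U)$. Truncating $B^\tau X$ at norm $M$ gives

$$E\|B^\tau m-E(B^\tau X\mid B^\tau U)\|\le2M\Delta(B;B^\tau U)+C/M.$$

By item 3, $B^\tau m-g(B^\tau U)\to0$ in probability. For almost every $\Theta$, the law $N(0,\Theta\otimes I_K)$ is thus carried by the graph $\{(g(u),u):u\in\mathbb R^K\}$.

By item 2, $\Theta_{22}>0$ almost surely. The graph has Lebesgue measure zero, so $\Theta$ is singular and $g(u)=(\Theta_{12}/\Theta_{22})u$. Since $g$ is nonrandom, this ratio is almost surely a constant $a$. Then $\Theta_{11}-2a\Theta_{12}+a^2\Theta_{22}=0$, which means that $\|m-aU\|^2/p\to0$ in probability.

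These variables are uniformly integrable, by (C3) and the bounds

$$\|m\|^2\le E(\|X\|^2\mid W),\qquad\|U\|^2\le C(\|X\|^2+\|\xi\|^2).$$

Consequently,

$$E\|m-U\|^2+(1-a)^2E\|U\|^2=E\|m-aU\|^2=o(p),$$

a contradiction. $\square$

**Proof of Corollary 1.** Suppose that $\Pi$ depends only on $\eta^\tau x$, almost everywhere. The vector $B^\tau X$ has a density and $B\eta$ is uniformly distributed, so the conclusion follows from Theorem 2 with $K_0$ in place of $K$.

For the converse, let $\epsilon_p(B)$ be the sum of the expected distances in the corollary and in Theorem 2(c). Choose a subsequence as in Step 2 above, along which also $\bar v\to v_0>0$. Fix $y$, and put $k(x)=\Pi(x,(-\infty,y])$.

The variable $P(Y\le y\mid W)$ is within $o(1)$ in $L^1$ of $(k*\phi_{v_0})(B^\tau U)$. It is also within $o(1)$ of $k_p(\eta^\tau B^\tau U)$, for some functions $0\le k_p\le1$. By item 2,

$$\int|(k*\phi_{v_0})(u)-k_p(\eta^\tau u)|\,q(u)\,du\longrightarrow0.$$

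Since $q>0$, the continuous function $k*\phi_{v_0}$ is invariant under every shift $w$ with $\eta^\tau w=0$. Completeness of the normal location family gives $k(\cdot+w)=k$ almost everywhere for each such $w$. By Fubini's theorem, $k$ is almost everywhere a function of $\eta^\tau x$. Apply this to all rational $y$. $\square$

**Proof of Theorem 3.** For (i), repeat the proof of Theorem 1 with Proposition 1(ii) in place of Proposition 1(i). The entropy bound in Step 2 is now assumed.

For (ii), let $\theta$ be a simple zero. Then $\theta\ne0$, and $\alpha=|\widehat f'(\theta)|$ lies in $(0,1]$.

*Step 1.* We construct $X$. Let $k$ be the $N(0,p^4)$ density on $\mathbb R$, and let $S$ be a fair sign. Given $S$, let the $X_j$ be i.i.d. with density $k(x)\{1+S\sin(\theta x)\}$. Then $EX=0$ and $EX_j^2=p^4$. The density of $X$ is at most $\{2k(0)\}^p$, so

$$\begin{aligned}h(X\mid W)&=h(X)+ph(\xi_1)-h(W)\\&\ge-p\log\{2k(0)\}+ph(\xi_1)-\frac p2\log\{2\pi e(p^4+1)\}\ge-Cp.\end{aligned}$$

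Thus (C2′) holds.

*Step 2.* Given $S$, the pairs $(\xi_j,W_j)$ are i.i.d. with density

$$f(x)k(w-x)[1+S\sin\{\theta(w-x)\}].$$

Define a reference model by replacing $k(w-x)$ with $k(w)$. Since $\widehat f(\theta)=0$, the resulting expression integrates over $x$ to $k(w)$. It is therefore a density, and $W$ is independent of $S$ in the reference model.

We have $\|k(\cdot-x)-k\|_1\le|x|/p^2$. The two joint laws of $(S,\xi,W)$ are thus within $1/p$ in total variation, and their conditional laws given $W$ are within $2/p$ on average. It suffices to prove the lower bound in the reference model.

*Step 3.* In that model, the $\xi_j$ are independent given $(S,W)$, with densities at most $2f$. Their conditional entropies are bounded below by $-\int2f\log_+(2f)>-\infty$. Their first two conditional moments are $Sa_1(W_j)$ and $1+Sa_2(W_j)$, where

$$a_l(w)=\int x^lf(x)\sin\{\theta(w-x)\}\,dx.$$

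Both functions are sinusoids of frequency $\theta$, and $a_1$ has amplitude $\alpha$. Hence $Ea_1(W_1)^2\to\alpha^2/2$ and $Ea_2(W_1)\to0$.

Put $a=(a_1(W_1),\ldots,a_1(W_p))^\tau$ and $V=\xi-Sa$. Given $S$, the $V_j^2$ are i.i.d. and uniformly integrable in $p$. The law of large numbers gives

$$\|a\|^2/p\to\alpha^2/2,\qquad\|V\|^2/p\to s\overset{\rm def}{=}1-\alpha^2/2$$

in probability. A conditionally independent copy given $(S,W)$ satisfies $E(V^\tau\widetilde V)^2\le4p$. Lemma 1, with $R=(S,W)$, now yields

$$E_BE\,d\{\mathcal L(B^\tau\xi\mid W),Q_{B^\tau a}\}\to0,\qquad Q_z\overset{\rm def}{=}\tfrac12N(z,sI_K)+\tfrac12N(-z,sI_K).$$

Let $\varrho(z)$ be the total variation distance from $Q_z$ to the family of normal laws, degenerate ones included. This function is bounded and continuous. It is positive for $z\ne0$, because that family is weakly closed and the characteristic function of $Q_z$ has zeros.

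Under the joint law of $(B,W)$, the vector $B^\tau a$ converges in distribution to $N(0,\alpha^2I_K/2)$. Hence $E_BE\varrho(B^\tau a)$ has a positive limit. Since $B^\tau X=B^\tau W-B^\tau\xi$, and the normal family is invariant under translation and reflection, (ii) follows. $\square$
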